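# Optimal Regret Ratios in Multi-Objective Submodular Maximization for Any Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

When $d$ submodular objectives are combined with unknown weights, one would like $k$ solutions among which every user finds a good one. Given an $\alpha$-approximation algorithm for weighted sums, the known trade-offs between $k$ and the regret ratio are nearly optimal only for constant $d$. We determine the trade-off for all $k\ge d\ge2$, among methods that call the approximation algorithm polynomially many times as a black box. The best guarantee is $1-\alpha H$, where $1-H=\Theta(k^{-2/(d-1)})$ and, for $k\le 2^d$,
$$H=\Theta\left(\sqrt{\frac{\log k}{d\log(2d/\log k)}}\right).$$
All constants are absolute. Our method is deterministic and makes $O(k\log(k/\alpha))$ calls. For two objectives, we determine the optimal guarantee exactly: it is $1-\alpha\cos\frac{\pi}{2k}$.

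## Introduction

Tasks such as summarizing data or allocating a budget often involve several submodular criteria, which different users weigh differently. A practical response is to prepare a short list of solutions in advance. The *regret ratio* of the list is the largest fraction of the optimal value that a user can lose by being restricted to it.

Soma and Yoshida (2017) introduced this problem, assuming an $\alpha$-approximation algorithm for weighted sums of the $d$ objectives. Their main theorem gives $k$ solutions with regret ratio $1-\alpha+O(1/k)$ when $d=2$, and they prove a lower bound of $\Omega(1/k^2)$. For general $d$, they obtain $1-\alpha/d$ with $d$ solutions. Feng and Qian (2021) extended the trade-off to $1-\alpha+O\bigl(\sqrt{d-1}\,(d/(k-d))^{1/(d-1)}\bigr)$. The best bound we know of is $1-\alpha+O((k-d)^{-2/(d-1)})$ for fixed $d$, due to Wang, Zheng, and Meng (2023).

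These trade-offs become informative only when $k$ is at least exponential in $d$. They leave open what a shorter list can achieve. They also leave open the exact answer for two objectives.

### Our contributions

Logarithms are to base 2. For $k\ge d\ge 2$, put
$$\ell=\min\{\log k,\,d\},\qquad \tau(d,k)=\frac{\ell}{\log(2d/\ell)}.$$
Our main result (Theorem 9) finds $k$ solutions with regret ratio at most
$$1-\alpha\max\left\{\frac1{50}\sqrt{\frac{\tau(d,k)}{d}},\ \ 1-500\,k^{-2/(d-1)}\right\},$$
using $O(k\log(k/\alpha))$ calls to the approximation algorithm. No black-box algorithm with $k^{O(1)}$ calls can improve anything here except the two numerical constants (Theorems 13 and 14).

We also prove three sharper results. In each, $\epsilon>0$ is arbitrarily small.

- With only $d$ solutions, we improve $1-\alpha/d$ to $1-(1-\epsilon)\alpha/(2\sqrt d)$ (Theorem 6). The lower bound is $1-\alpha/\sqrt d$.
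- For $d=2$, we obtain $1-(1-\epsilon)\alpha\cos\frac{\pi}{2k}$ (Theorem 10). The lower bound is $1-\alpha\cos\frac{\pi}{2k}$ for every $k\ge2$.
- With unlimited calls, the number of solutions needed is the size of a largest nonnegative spherical code, up to a factor $O(d\log(d/(\alpha\epsilon)))$ in size and $1-\epsilon$ in quality (Theorem 11 and Lemma 12).

The paper is theoretical and reports no experiments.

### Related Work

The regret ratio originates in database queries (Nanongkai et al. 2010). For explicitly listed points in fixed dimension, its worst-case order is $k^{-2/(d-1)}$ (Xie et al. 2018), and planar instances can be solved optimally (Cao et al. 2017). Recent work on portfolios of solutions uses grids of weight vectors, whose size is exponential in $d$ for general preferences (Gupta, Moondra, and Singh 2025; Kim et al. 2026).

Both of our rates have precedents in convex geometry. Barvinok (2014) approximates a symmetric convex body within a factor $O(\sqrt{d/t})$ by a polytope with $8\binom{d+t}{t}$ vertices. Naszódi, Nazarov, and Ryabogin (2020) achieve the factor $1+\epsilon$ with $e^{O(d)}\epsilon^{-(d-1)/2}$ vertices. For $\alpha=1$, these theorems imply that families of the quality in Theorem 9 exist, up to constants and polynomial factors in size. Their constructions use John ellipsoids of tensor lifts or measures on the boundary of the body, which an approximation algorithm does not supply. Our contribution is to reach these rates with nearly linearly many approximate calls, down to $k=d$, and to prove a matching lower bound on the number of calls.

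Our subroutine is an approximate, algorithmic form of Lozanovskii's factorization (Lozanovskii 1969; see Csiszár et al. 1990 for anti-blocking pairs). It runs a cutting-plane method with approximate separation, as in Carr and Vempala (2002). Square-root thresholds and lower bounds that hide a random set are familiar from the sketching of set functions (Goemans et al. 2009; Badanidiyuru et al. 2012).

## Preliminaries

We write $[d]=\{1,\dots,d\}$, $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $\mathbb S_+=\{u\in\mathbb R_+^d:\|u\|_2=1\}$. Function evaluations and real arithmetic, including square roots, take unit time. Throughout, $0<\epsilon\le1/2$.

The quantity $\tau=\tau(d,k)$ satisfies
$$\tfrac12\le\tau\le d,\qquad \ell\le\tau\log(2d/\tau)\le2\ell. \tag{1}$$
Indeed, $L=\log(2d/\ell)$ satisfies $1\le L\le1+\log d\le2\ell$, and $\log(2d/\tau)=L+\log L\in[L,2L]$.

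### Regret-minimizing family

An instance consists of submodular functions $f_1,\dots,f_d:2^E\to\mathbb R_+$ on a finite set $E$, and a nonempty family $\mathcal C\subseteq2^E$ of feasible sets. Put $\mathbf f(X)=(f_1(X),\dots,f_d(X))$. For $a\in\mathbb R_+^d$ and $\mathcal S\subseteq\mathcal C$, define
$$f_a(X)=a^\top\mathbf f(X),\qquad \sigma_{\mathcal S}(a)=\max_{X\in\mathcal S}f_a(X),\qquad \mathrm{rr}(\mathcal S)=\sup_{a:\,\sigma_{\mathcal C}(a)>0}\left(1-\frac{\sigma_{\mathcal S}(a)}{\sigma_{\mathcal C}(a)}\right),$$
with $\sigma_\emptyset=0$. We are given $\alpha\in(0,1]$ and an algorithm $\mathcal A$ that, on input $a\in\mathbb R_+^d$, returns $X\in\mathcal C$ with $f_a(X)\ge\alpha\sigma_{\mathcal C}(a)$. Submodularity serves only to make such an algorithm available.

**Definition 1.** An algorithm is *black-box* if it learns about $\mathcal C$ only by calling $\mathcal A$, and outputs only sets that $\mathcal A$ has returned. It may know $f_1,\dots,f_d$ completely.

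All our methods are black-box and begin by computing $X_i=\mathcal A(e_i)$ for $i\in[d]$. If $f_i(X_i)=0$, then $f_i$ vanishes on $\mathcal C$, and we replace it by a copy of an objective that does not. (If all vanish, there is nothing to do.) We then rescale the objectives so that
$$f_i(X_i)=1,\qquad\text{and hence}\qquad f_i(X)\le1/\alpha\quad(X\in\mathcal C). \tag{2}$$
Neither step changes any regret ratio.

Call $b\in\mathbb R_+^d$ *safe* if $\sigma_{\mathcal C}(b)\le1/\alpha$. The safe vectors form a convex set containing $e_1,\dots,e_d$. If $f_b(\mathcal A(b))\le1$, then $b$ is safe.

### Geometric Interpretation

For $a,x\in\mathbb R_+^d$ with $a^\top x>0$, define the *profile* $u(a,x)\in\mathbb S_+$ by
$$u(a,x)_i=\sqrt{a_ix_i/a^\top x}.$$
Its squared coordinates are the shares that the objectives contribute to the value $a^\top x$. Our methods work with profiles because a solution that suits one user also suits users with nearby profiles.

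**Lemma 2.** *Let $a,b,x,y\in\mathbb R_+^d$ with $a^\top x>0$, and let $u=u(a,x)$. Then*
$$(a^\top y)(b^\top x)\ge(a^\top x)\Bigl(\sum_iu_i\sqrt{b_iy_i}\Bigr)^2.$$
*In particular, if $a^\top y<h\,a^\top x$ and $b^\top x<h\,b^\top y$, then $u(a,x)^\top u(b,y)<h$.*

*Proof.* Apply the Cauchy–Schwarz inequality to $(\sqrt{a_iy_i})_i$ and $(\sqrt{b_ix_i})_i$. For the second claim, divide by $(a^\top x)(b^\top y)$. ∎

We need two standard tools. The first is a form of Carathéodory's theorem.

**Lemma 3.** *Given $I\subseteq[d]$ and a convex combination $y=\sum_{X\in\mathcal T}\lambda_X\mathbf f(X)$, one can find in polynomial time $\mathcal T'\subseteq\mathcal T$ with $|\mathcal T'|\le|I|$ such that $\sigma_{\mathcal T'}(a)\ge\sum_{i\in I}a_iy_i$ for all $a\in\mathbb R_+^d$.*

*Proof.* If more than $|I|$ weights are positive, the corresponding vectors, restricted to $I$, have a linear dependence. Choose its sign so that its coefficients have nonpositive sum, and move $\lambda$ along it until a weight vanishes. Repeating this leaves at most $|I|$ positive weights. They sum to at most 1 and still represent $y$ on $I$. Let $\mathcal T'$ be their support. ∎

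**Lemma 4** (Vaidya 1996)**.** *There is a deterministic cutting-plane method that, given $0<r<1/2$ and a separation oracle for a convex set $W\subseteq[0,1]^n$, makes $O(n\log(n/r))$ queries and runs in time $\mathrm{poly}(n,\log(1/r))$. If $W$ contains a ball of radius $r$, one of the queries lies in $W$.*

## Algorithms

We first give a subroutine that handles one prescribed profile. The threshold method calls it once and outputs $d$ solutions. The net method calls it on a net of profiles and yields the main theorem. The covering method discards redundant solutions to obtain sharp constants.

### Balancing subroutine

Fix $v\in\mathbb S_+$. We seek a mixture $y$ of solutions and a safe vector $b$ with $b_iy_i\ge(1-\epsilon)v_i^2$ for all $i$. Define
$$g(a,x)=\sum_iv_i\sqrt{a_ix_i}\qquad(a,x\in\mathbb R_+^d).$$
This function is concave, nondecreasing and positively homogeneous, and $g(a,x)^2\le a^\top x$. For a list $\mathcal T$ of solutions and a list $B$ of safe vectors, consider the convex set
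$$W(\mathcal T,B)=\bigl\{(a,x)\in(0,1]^{2d}:\ g(a,x)>1,\ \ \sigma_{\mathcal T}(a)\le1,\ \ b^\top x\le1\ \ \forall b\in B\bigr\}.$$

> **Algorithm 1** Balance$(v,\epsilon)$
>
> 1. Set $\delta=\epsilon/4$, $\mathcal T=\{X_1,\dots,X_d\}$ and $B=\{e_1,\dots,e_d\}$.
> 2. Run the method of Lemma 4 with $n=2d$ and $r=\delta\alpha/(3d)$. Answer each query $(a,x)$ as follows.
>    - If $(a,x)\notin(0,1]^{2d}$, cut with a coordinate hyperplane.
>    - Otherwise, if $g(a,x)\le1$, cut with the gradient of $g$.
>    - Otherwise, let $X=\mathcal A(a)$. If $f_a(X)>1$, add $X$ to $\mathcal T$. If not, add $a$ to $B$. Cut with the new constraint.
> 3. Return $(y,b)\in\operatorname{conv}\mathbf f(\mathcal T)\times\operatorname{conv}B$ that maximizes $\phi(y,b)=\min_{i:v_i>0}\sqrt{b_iy_i}/v_i$ within a factor $1-\delta$.

**Lemma 5.** *Algorithm 1 makes $O(d\log(d/(\alpha\epsilon)))$ calls to $\mathcal A$, and its remaining time is polynomial in this bound. It returns an explicit convex combination $y$ of the vectors $\mathbf f(X)$, $X\in\mathcal T$, and a safe vector $b$, such that $b_iy_i\ge(1-\epsilon)v_i^2$ for all $i$.*

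*Proof.* A vector $a$ joins $B$ only when $f_a(\mathcal A(a))\le1$. Hence $\operatorname{conv}B$ consists of safe vectors in $[0,1]^d$. When $a$ joins $B$, the query violates the new constraint, since $a^\top x\ge g(a,x)^2>1$. The query also violates the new constraint when $X$ joins $\mathcal T$.

The set $W(\mathcal T,B)$ only shrinks. Therefore every answer in Step 2 separates its query from the final set $W$. By Lemma 4, $W$ contains no ball of radius $r$.

We claim that $\max\phi\ge1-\delta$ in Step 3. Suppose not. Then the compact convex set $\operatorname{conv}\mathbf f(\mathcal T)\times\operatorname{conv}B$ is disjoint from the closed convex set
$$G=\{(y,b)\in\mathbb R_+^{2d}:\sqrt{b_iy_i}\ge(1-\delta)v_i\ \ \forall i\}.$$
Take a strictly separating functional $a^\top y+x^\top b$ that is larger on $G$. Since $G$ is closed upward, $a,x\ge0$. Minimizing in each coordinate shows that the infimum of the functional over $G$ is $2(1-\delta)g(a,x)$. Thus
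$$\beta+\gamma<2(1-\delta)g(a,x),\qquad\text{where }\beta=\sigma_{\mathcal T}(a),\quad \gamma=\max_{b\in B}b^\top x.$$
In particular, $a$ and $x$ are nonzero. The initial lists give $\beta\ge\|a\|_\infty>0$ and $\gamma\ge\|x\|_\infty>0$. So $z=(a/\beta,x/\gamma)$ lies in $[0,1]^{2d}$ and satisfies the constraints from $\mathcal T$ and $B$. Moreover,
$$(1-\delta)g(z)>\frac{\beta+\gamma}{2\sqrt{\beta\gamma}}\ge1.$$
By (2), every $w\in(0,\alpha/d]^{2d}$ also satisfies the constraints from $\mathcal T$ and $B$. Hence $W$ contains all points $(1-\delta)z+\delta w$. These form a cube of side $\delta\alpha/d=3r$, a contradiction.

It follows that Step 3 returns a pair with $\phi\ge(1-\delta)^2$, so $b_iy_i\ge(1-\delta)^4v_i^2\ge(1-\epsilon)v_i^2$.

Lemma 4 bounds the cost of Step 2 and the lengths of the lists. In terms of the convex weights, Step 3 maximizes an explicit nonnegative concave function over a product of two simplices. The ellipsoid method does this to relative accuracy $\delta$ in time $\mathrm{poly}(|\mathcal T|+|B|,\log(1/\delta))$, without calling $\mathcal A$. ∎

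### Threshold method

We balance the uniform profile and divide the objectives according to $b$. Those with small $b_i$ are served by the mixture $y$. Each of the others keeps its own solution $X_i$.

> **Algorithm 2** Threshold method
>
> 1. Compute $(y,b)=$ Balance$(\mathbf 1/\sqrt d,\epsilon)$, and let $I=\{i:b_i\le1/\sqrt d\}$.
> 2. Apply Lemma 3 to $I$ and $y$, obtaining $\mathcal T'$.
> 3. Return $\mathcal S=\mathcal T'\cup\{X_i:i\notin I\}$.

**Theorem 6.** *Algorithm 2 makes $O(d\log(d/(\alpha\epsilon)))$ calls and returns at most $d$ solutions, with*
$$\mathrm{rr}(\mathcal S)\le1-\frac{(1-\epsilon)\alpha}{2\sqrt d}.$$

*Proof.* The size is at most $|I|+(d-|I|)=d$. Fix $a\in\mathbb R_+^d$ and $X\in\mathcal C$, and put $x=\alpha\mathbf f(X)$. Then $x\le\mathbf 1$ and $b^\top x\le1$.

For $i\in I$, Lemma 5 gives $y_i\ge(1-\epsilon)/\sqrt d$. Hence
$$\sum_{i\in I}a_ix_i\le\frac{\sqrt d}{1-\epsilon}\sum_{i\in I}a_iy_i\le\frac{\sqrt d}{1-\epsilon}\,\sigma_{\mathcal S}(a).$$
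For $i\notin I$, we have $a_i\le f_a(X_i)\le\sigma_{\mathcal S}(a)$ and $\sqrt d\,b_i>1$. Hence
$$\sum_{i\notin I}a_ix_i\le\sigma_{\mathcal S}(a)\sqrt d\;b^\top x\le\sqrt d\,\sigma_{\mathcal S}(a).$$
Adding these bounds gives $\alpha f_a(X)\le2\sqrt d\,\sigma_{\mathcal S}(a)/(1-\epsilon)$. ∎

### Net method

A finite set $U\subseteq\mathbb S_+$ is an *$h$-net* if every $u\in\mathbb S_+$ has some $v\in U$ with $(u^\top v)^2\ge h$. The same net works for every instance.

> **Algorithm 3** Net method
>
> 1. For each $v\in U$, compute $(y,b)=$ Balance$(v,\epsilon)$. Apply Lemma 3 to $[d]$ and $y$, obtaining $\mathcal T_v$.
> 2. Return $\mathcal S=\bigcup_{v\in U}\mathcal T_v$.

**Lemma 7.** *If $U$ is an $h$-net, Algorithm 3 makes $O(d|U|\log(d/(\alpha\epsilon)))$ calls and returns at most $d|U|$ solutions, with $\mathrm{rr}(\mathcal S)\le1-(1-\epsilon)\alpha h$.*

*Proof.* The counts follow from Lemmas 3 and 5. Let $\sigma_{\mathcal C}(a)>0$, let $X$ be optimal for $a$, and put $x=\mathbf f(X)$. Choose $v\in U$ with $(u(a,x)^\top v)^2\ge h$, and let $(y,b)$ be the pair computed for $v$. Since $b$ is safe, $\alpha\, b^\top x\le1$. Lemmas 2, 3 and 5 now give
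$$\sigma_{\mathcal S}(a)\ge a^\top y\ge\alpha(a^\top y)(b^\top x)\ge(1-\epsilon)\alpha h\,a^\top x.\qquad∎$$

We use one net for short lists and another for long ones.

**Lemma 8.** *The following nets can be constructed in time polynomial in the stated size bounds.*

1. *For $t\in[d]$, a $\frac14\sqrt{t/d}$-net of size at most $(5d/t)^{2t}$.*
2. *For $0<\rho\le1$, a $(1-\rho^2)$-net of size at most $d(2e/\rho)^{d-1}$.*

*Proof.* (1) Take $\mathbf 1/\sqrt d$ and all vectors $(\sqrt{m_i/\|m\|_1})_i$ with $m\in\mathbb Z_+^d$ and $1\le\|m\|_1\le2t$. There are at most $\binom{d+2t}{2t}\le(5d/t)^{2t}$ of them.

Given $u\in\mathbb S_+$, let $I$ index its $t$ largest coordinates, and put $w=\sum_{i\in I}u_i^2$. Suppose first that $w\ge\frac12\sqrt{t/d}$. Set $m_i=\lceil tu_i^2/w\rceil$ on $I$ and $m_i=0$ elsewhere. Then $t\le\|m\|_1\le2t$. The corresponding net vector has $v_i\ge u_i/\sqrt{2w}$ on $I$, so $(u^\top v)^2\ge w/2\ge\frac14\sqrt{t/d}$.

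Now suppose that $w<\frac12\sqrt{t/d}\le\frac12$. Outside $I$ we have $u_i\le\sqrt{w/t}$, so $\sum_iu_i\ge(1-w)\sqrt{t/w}$. For $v=\mathbf 1/\sqrt d$, this gives $(u^\top v)^2\ge t/(4wd)\ge\frac12\sqrt{t/d}$.

(2) Put $R=\sqrt d/(2\rho)$ and
$$\Gamma=\{m\in\mathbb Z_+^d:\|m\|_2\le R<\|m+\mathbf 1\|_2\}.$$
The net consists of the unit vectors in the directions $m+\frac12\mathbf 1$, $m\in\Gamma$. For $u\in\mathbb S_+$, the coordinatewise floor $m=\lfloor Ru\rfloor$ belongs to $\Gamma$, and $\|Ru-m-\frac12\mathbf 1\|_2\le\sqrt d/2=\rho R$. So the angle between $u$ and the corresponding net vector has sine at most $\rho$.

If both $m$ and $m+j\mathbf 1$ were in $\Gamma$ for an integer $j\ge1$, we would have $R<\|m+\mathbf 1\|_2\le\|m+j\mathbf 1\|_2\le R$. Hence the map $m\mapsto m-(\min_im_i)\mathbf 1$ is injective on $\Gamma$. Every $m\in\Gamma$ has $\|m\|_1\le d/(2\rho)$, and thus $\|m\|_1\le N:=\lfloor(d-1)/\rho\rfloor$. Its image obeys the same bound and has a zero coordinate. Therefore
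$$|\Gamma|\le d\binom{N+d-1}{d-1}\le d(2e/\rho)^{d-1}.$$
To list $\Gamma$, scan the at most $(N+1)(2e/\rho)^{d-1}$ vectors of $\mathbb Z_+^d$ with $\|m\|_1\le N$. ∎

**Theorem 9.** *For all $k\ge d\ge2$, a deterministic black-box algorithm finds at most $k$ solutions with*
$$\mathrm{rr}(\mathcal S)\le1-\alpha\max\left\{\frac1{50}\sqrt{\frac{\tau(d,k)}d},\ \ 1-500\,k^{-2/(d-1)}\right\}.$$
*It makes $O(k\log(k/\alpha))$ calls to $\mathcal A$ and uses $\mathrm{poly}(k,\log(1/\alpha))$ further time. The implied constants and the degree of the polynomial are absolute.*

*Proof.* It suffices to attain each term of the maximum separately.

For the first term, put $\tau=\tau(d,k)$, $t=\lfloor\tau/50\rfloor$ and $\epsilon=1/5$. If $t=0$, Theorem 6 suffices, because $2/(5\sqrt d)\ge\frac1{50}\sqrt{\tau/d}$. Otherwise, use the net of Lemma 8(1). The function $s\log(5d/s)$ increases on $(0,d]$, so by (1),
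$$\log(d|U|)\le3t\log\frac{5d}t\le\frac{3\tau}{50}\log\frac{250d}\tau\le\frac{24\tau}{50}\log\frac{2d}\tau\le\log k.$$
Since $t\ge\tau/100$, we have $\frac45\cdot\frac14\sqrt{t/d}\ge\frac1{50}\sqrt{\tau/d}$, and Lemma 7 gives the claim.

For the second term, put $\epsilon=k^{-2/(d-1)}$. We may assume $\epsilon<1/500$. Use the net of Lemma 8(2) with $\rho=8e\sqrt\epsilon<1$. Then $d|U|\le d^2k/4^{d-1}\le k$, and
$$(1-\epsilon)(1-\rho^2)\ge1-(1+64e^2)\epsilon\ge1-500\epsilon.$$
Lemma 7 again gives the claim.

Both nets satisfy $d|U|\le k$, and in all cases $\log(d/\epsilon)=O(\log k)$. This yields the bounds on calls and time. ∎

### Covering method

For $0<h<1$, let $M(d,h)$ be the largest number of vectors in $\mathbb S_+$ with pairwise inner products less than $h$. Such a set is a nonnegative spherical code. By Lemma 2, users who cannot share solutions have profiles that form such a code. This limits the number of solutions we must keep.

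**Analysis for the biobjective case.** For $d=2$, the users satisfied by one solution form an interval. Covering by intervals is a standard tool for planar regret problems (see Cao et al. 2017). The bound on the size of the cover is the new step.

**Theorem 10.** *Let $d=2$ and $k\ge2$. Every instance has a family of at most $k$ solutions with regret ratio at most $1-\cos\frac\pi{2k}$. With $O(\epsilon^{-1/2}\log(1/(\alpha\epsilon)))$ calls, and further time polynomial in this bound, one can find at most $k$ solutions with*
$$\mathrm{rr}(\mathcal S)\le1-(1-\epsilon)\alpha\cos\frac\pi{2k}.$$

*Proof.* Put $h=\cos\frac\pi{2k}$. Given a list $\mathcal L\subseteq\mathcal C$ with $\mathrm{rr}(\mathcal L)<1$, we find in polynomial time $\mathcal S\subseteq\mathcal L$ with $|\mathcal S|\le k$ and $\sigma_{\mathcal S}\ge h\,\sigma_{\mathcal L}$. The first claim then follows by taking $\mathcal L=\mathcal C$. For the second, obtain $\mathcal L$ from Lemmas 7 and 8(2), with accuracy $\epsilon/2$ and $\rho^2=\epsilon/2$.

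For $s\in[0,1]$, write $a(s)=(1-s,s)$. For $X\in\mathcal L$, let
$$J_X=\{s\in[0,1]:f_{a(s)}(X)\ge h f_{a(s)}(Y)\ \ \forall Y\in\mathcal L\}.$$
These sets are closed intervals, possibly empty, and they cover $[0,1]$. Let $D$ consist of $0$, $1$, all their endpoints, and the midpoints between consecutive such points. Any subfamily that covers $D$ covers $[0,1]$.

Repeatedly take the smallest uncovered point of $D$. Among the intervals containing it, select one that extends farthest to the right, and put its solution in $\mathcal S$. Let $s_1<\dots<s_m$ be the points taken. By the selection rule, no interval $J_X$ contains two of them.

Let $Y_j$ maximize $f_{a(s_j)}$ over $\mathcal L$. Then $s_j\in J_{Y_j}$, so $s_i\notin J_{Y_j}$ for $i\ne j$. That is,
$$f_{a(s_i)}(Y_j)<h\,f_{a(s_i)}(Y_i)\qquad(i\ne j).$$
By Lemma 2, the $m$ profiles $u(a(s_j),\mathbf f(Y_j))$ are at pairwise angles greater than $\pi/(2k)$. They lie on a quarter circle, so $m\le k$. ∎

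**Analysis for the general case.** For $d>2$, we replace the interval cover by a standard greedy argument for domination in digraphs (see Harutyunyan et al. 2018).

**Theorem 11.** *Let $0<h<1$ and $n=\lceil d/(\alpha\epsilon)\rceil$. With $n^d+d$ calls, one can find $O(M(d,h)\,d\log n)$ solutions with regret ratio at most $1-(1-\epsilon)\alpha h$.*

*Proof.* Put $M=M(d,h)$, and compute $Y_b=\mathcal A(b)$ for each $b\in[n]^d$. Say that $b$ *serves* $c$ if $f_c(Y_b)\ge hf_c(Y_c)$. Join two distinct grid points if one serves the other. By Lemma 2, independent sets in this graph have size at most $M$.

By Turán's theorem, any $m$ vertices span at least $m(m/M-1)/2$ edges. So one of them serves at least $m/(2M)$ of them, counting itself. Applying this repeatedly to the unserved vertices, we serve the whole grid with at most $2Md\ln n+1$ points. Let $\mathcal S$ consist of their solutions and $X_1,\dots,X_d$.

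Scale a given $a\ne0$ so that $\|a\|_\infty=n$. Then $\sigma_{\mathcal S}(a)\ge n$. Choose $c\in[n]^d$ with $a\le c\le a+\mathbf 1$. By (2),
$$\alpha h\,\sigma_{\mathcal C}(a)\le hf_c(Y_c)\le\sigma_{\mathcal S}(c)\le\sigma_{\mathcal S}(a)+d/\alpha\le(1+\epsilon)\sigma_{\mathcal S}(a).\qquad∎$$

## Lower Bound

We first limit the size of the output, and then the number of calls. All instances in this section have nonnegative linear objectives, which are monotone and submodular.

**Lemma 12.** *Suppose $v^0,\dots,v^k\in\mathbb S_+$ have pairwise inner products at most $h$. Then there are an instance and an $\alpha$-approximation algorithm $\mathcal A$ such that any $k$ feasible sets have regret ratio at least $1-h$, and any $k$ sets returned by $\mathcal A$ have regret ratio at least $1-\alpha h$.*

*Proof.* Take elements $p_j,q_j$ for $0\le j\le k$, with value vectors $\alpha v^j$ and $v^j$, respectively. The feasible sets are the singletons, and $\mathcal A$ returns the best $\{p_j\}$. A family of $k$ sets misses both $p_j$ and $q_j$ for some $j$. For $a=v^j$, the optimum is 1. The family achieves at most $h$, and at most $\alpha h$ if all its members came from $\mathcal A$. ∎

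In particular, a black-box algorithm needs at least $M(d,h)$ solutions to guarantee $1-\alpha h$. This is the converse to Theorem 11.

The next theorem applies the lemma to three configurations. The spherical and circular ones follow Xie et al. (2018) and Nanongkai et al. (2010).

**Theorem 13.** *Let $k\ge d\ge2$. A black-box algorithm that outputs at most $k$ solutions has worst-case regret ratio at least $1-\alpha h$ in each of these cases:*

1. *$h=1-\frac18k^{-2/(d-1)}$;*
2. *$k=d$ and $h=1/\sqrt d$;*
3. *$d=2$ and $h=\cos\frac\pi{2k}$.*

*For unrestricted algorithms, the same holds with $1-h$.*

*Proof.* We give $k+1$ vectors for Lemma 12. In case 2, take $e_1,\dots,e_d$ and $\mathbf 1/\sqrt d$. In case 3, take equally spaced points on the quarter circle, including its ends.

In case 1, put $\eta=\frac12k^{-1/(d-1)}$, and take a maximal subset of $\mathbb S_+$ with pairwise distances at least $\eta$. Its inner products are at most $1-\eta^2/2=h$. The caps of Euclidean radius $\eta$ around its points cover $\mathbb S_+$, which is a $2^{-d}$ fraction of the sphere.

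The angular radius $\theta$ of such a cap satisfies $\sin\theta<\eta$. The convex hull of the cap lies in a half-ball of radius $\sin\theta$ with the same base. Surface area is monotone on convex bodies, so the cap occupies at most a $\frac12\sin^{d-1}\theta<2^{-d}/k$ fraction of the sphere. Hence there are more than $k$ points. ∎

It remains to match the first term of Theorem 9, including its logarithms. We hide one good solution behind many others. These are valuable enough to answer almost every call, yet each is unlikely to help the user who wants the hidden solution.

**Theorem 14.** *Let $Q\ge d\ge2$. For every randomized black-box algorithm making at most $Q$ calls, there are an instance and an $\alpha$-approximation algorithm for which, with probability at least $1/2$,*
$$\mathrm{rr}(\mathcal S)\ge1-66\,\alpha\sqrt{\tau(d,Q)/d}.$$
*This holds whatever the size of the output.*

*Proof.* Put $\tau=\tau(d,Q)$ and $p=\sqrt{\tau/d}$. The instances of Lemma 12 force regret ratio at least $1-\alpha$ for any output size, so we may assume $p<1/66$. Then $\tau<d$, and so $\ell=\log Q$. Put $r=\lceil3\ell\rceil$. By (1),
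$$r\le4\ell\le4dp^2\log(2/p^2)\le d,\qquad p^{4\tau}\le\Bigl(\frac{\tau}{2d}\Bigr)^{\tau}\le\frac1Q. \tag{3}$$

*The instance.* Let $E=\{0\}\cup[d]\cup\{1',\dots,d'\}$. Writing $\chi$ for the indicator of a condition, define
$$f_i(X)=\alpha\bigl(2p\,\chi(0\in X)+\chi(i\in X)\bigr)+\chi(i'\in X).$$
Choose $T\subseteq[d]$ by including each index independently with probability $p$. The feasible sets are $T'=\{i':i\in T\}$ and all sets $\{0\}\cup R$ with $R\subseteq[d]$ and $|R|=r$.

For a query $a$, let $R_a$ index its $r$ largest coordinates, with ties broken by index. Write $a(R)=\sum_{i\in R}a_i$. Say that $a$ *exposes* $T$ if
$$a(T)>2p\|a\|_1+a(R_a).$$
In that case $\mathcal A$ returns $T'$, which is optimal. Otherwise it returns the *default answer* $\{0\}\cup R_a$, which is $\alpha$-approximate.

*A fixed query rarely exposes $T$.* Let $\mu$ be the $r$-th largest coordinate of $a$. If $\mu=0$, exposure is impossible. Otherwise, put $Z=\sum_{i\in T}\min\{a_i/\mu,1\}$. Then
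$$a(T)\le a(R_a)-r\mu+\mu Z,\qquad \mu\,\mathbb EZ\le p\|a\|_1.$$
So exposure implies $Z>r+2\mathbb EZ$. Since $e^c\le1+2c$ on $[0,1]$, independence gives $\mathbb Ee^Z\le e^{2\mathbb EZ}$. By Markov's inequality, exposure has probability at most $e^{-r}\le Q^{-4}$.

*A fixed answer rarely has a large overlap with $T$.* For $|R|=r$, a union bound over subsets of $R$, together with (3), gives
$$\Pr[\,|R\cap T|\ge32\tau\,]\le2^rp^{32\tau}\le Q^4Q^{-8}=Q^{-4}.$$

*The whole run.* Fix the algorithm's random bits and run it against the default answers. The objectives do not depend on $T$, so this produces at most $Q$ queries that are independent of $T$. With probability at least $1-2Q^{-3}\ge3/4$, none of them exposes $T$ and all satisfy $|R_a\cap T|<32\tau$. In that event, the true run coincides with the default run.

Also, $pd=\tau/p>33$ by (1). Chebyshev's inequality therefore gives $|T|\ge pd/2$ with probability at least $3/4$.

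Both events hold with probability at least $1/2$. Consider then the user whose weight vector is the indicator of $T$. This user's optimum is at least $|T|$. Since $\tau=p^2d\le2p|T|$, every returned set has value at most
$$\alpha(2p|T|+32\tau)\le66\alpha p|T|.$$
Averaging over the random bits yields a fixed $T$ for which the bound holds with probability at least $1/2$. ∎

For $c\ge1$, replacing $k$ by $k^c$ multiplies $\ell$ by at most $c$ and divides $\log(2d/\ell)$ by at most $1+\log c$. Hence $\tau(d,k^c)\le c(1+\log c)\,\tau(d,k)$. Theorems 13 and 14 thus show that both terms of Theorem 9 are optimal, up to their numerical constants, for black-box algorithms with polynomially many calls.

## Conclusions

We determined, up to absolute constants, the regret ratio that polynomially many black-box calls can guarantee for all $k\ge d\ge2$. A nearly linear number of calls attains it. For two objectives, we found the optimal guarantee exactly.

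Two questions remain open. The first is whether $d$ solutions always suffice for regret ratio $1-1/\sqrt d$. The second, more general, is whether $M(d,h)$ solutions always suffice for regret ratio $1-h$. The proof of Theorem 10 answers both affirmatively for $d=2$.
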